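\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quantity discounts and shared capacity: the exact cost of stability in distribution chains with substitutable facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distribution chains in which firms pool their orders and also share their contracts, warehouses and markets. Unit costs fall and total costs rise with volume, and cooperating suppliers share their technologies. Suppose that every facility has a concave gain and satisfies the usual substitutability condition of trading networks. We prove that a chain with at most $L$ echelons has an efficient allocation that gives every coalition at least $1/\lceil L/2\rceil$ of its worth, and that this factor is best possible for every $L$. In particular, the core is never empty with two echelons, and can be empty with three. Substitutability cannot be relaxed on the retail side: any concave retail facility that violates it, together with suitable linear links, produces a two-echelon chain with an empty core. As an application we answer, for concave revenues, a question of Guardiola, Meca and Puerto on retailers who sell in each other's markets. We also characterize the linear production technologies whose games remain balanced under all endowments and all quantity discounts.

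\bigskip\noindent\textbf{Key words:} distribution chains, quantity discounts, core, cost of stability, gross substitutes

\noindent\textbf{2020 AMS Subject classification:} 91A12, 90B06, 91B68
\end{abstract}

\section{Introduction}

Firms in a distribution chain have two reasons to cooperate. By ordering together they obtain quantity discounts, and by sharing their facilities they put scarce capacity to better use. Each kind of cooperation is known to be stable on its own. This paper asks when the two can be combined.

When purchase costs are linear, shared capacity can be paid at its shadow price. This gives core allocations for market games (Shapley and Shubik, 1969), linear production games (Owen, 1975) and flow games (Kalai and Zemel, 1982). With indivisible goods, prices exist under substitutability, both in two-sided markets (Kelso and Crawford, 1982) and in trading networks of any length (Hatfield et al., 2013).

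A quantity discount is a form of increasing returns, and Scarf (1986) showed that increasing returns can make the core empty. Sharkey (1979) gave conditions on costs and preferences that prevent this. Mas-Colell (1980) and Moulin (1987) treated consumers of a single good produced at decreasing average cost. Their solution replaces the technology by an equivalent one with constant returns. Chen (2009) proved that the core is nonempty for retailers who face random demand and pool their inventory under a quantity discount.

Guardiola et al. (2007) studied one supplier and several retailers with separate markets. Guardiola et al. (2023) added further suppliers and bounded supply contracts, and Bekolli et al. (2023) considered a bounded harvest, assuming that the bound does not bind. Guardiola et al. (2023) close by asking what happens if retailers may sell their orders in each other's markets. The question changes the nature of the game. A contract becomes a resource that other firms can use, and a deeper discount changes the value of every such resource.

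We answer this question within a general model. Goods travel from the suppliers to the consumers through privately owned facilities with concave gains. The number of echelons is the largest number of facilities on a route. The suppliers are those of Guardiola et al. (2023). Their total costs need not be concave, and they share their technologies when they cooperate. Our contributions are the following.

\begin{itemize}
\item If the facilities are substitutable and there are at most $L$ echelons, the worst relative cost of stability is exactly $\lceil L/2\rceil$ (Theorems \ref{th:main} and \ref{th:sharp}). The bound does not depend on the number of firms or on the depth of the discount. With two echelons, the competitive profits at a suitable linear price lie in the core.
\item Concavity alone is not enough, even with two echelons. Substitutable retail facilities form a maximal domain for a nonempty core, relative to linear links (Theorem \ref{th:max}).
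\item With concave revenues, the market entry game has a nonempty core. The same holds for the $\alpha$-core when every market is open to every retailer. When entry needs consent and revenues are not concave, the core can be empty, but the relative cost of stability is at most 2 (Section \ref{sec:entry}).
\item A linear production technology yields a nonempty core for all endowments and discounts if and only if more resources never lower the demand for the discounted input (Theorem \ref{th:lp}).
\end{itemize}

We also show that the altruistic allocation of Guardiola et al. (2023) need not belong to the core (Example \ref{ex:alt}). Their balancedness theorem is nevertheless true (Proposition \ref{pr:nonconcave}).

The linear price that we use is that of Mas-Colell and Moulin, and a comparison with a linear cost also underlies Chen's result. In our setting a blocking coalition cannot simply be enlarged by its outsiders, because their plans depend on its facilities. We therefore cut the chain in the middle, and pay each facility the integral of its throughput as its half of the chain is gradually taxed out of business. The comparative statics rest on the lattice methods of Topkis (1978) and Murota (2003), and Lemma \ref{le:removal} uses a bound in the spirit of the ripple theorem of Granot and Veinott (1985). The lower bound uses nested Braess networks, like those in Zadeh (1973). Theorem \ref{th:max} follows the format of the maximal domain theorem of Gul and Stacchetti (1999). Their obstruction is the absence of equilibrium prices, whereas here such prices exist at every linear cost.

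Section 2 collects notation. Section 3 describes the model, and Section 4 introduces the game and its reference price. Section 5 constructs the allocations, and Section 6 shows that the results are sharp. Section 7 deals with market entry, Section 8 with linear production, and Section 9 concludes.

\section{Preliminaries}

For a vector $x$ and a set $W$ of coordinates, write $x(W)=\sum_{k\in W}x_k$. The indicator vector of $W$ is $\one_W$, the all-ones vector is $\one$, and $a^+=\max\{a,0\}$.

A TU-game on a finite set $P$ assigns a worth $v(T)$ to every coalition $T\subseteq P$, with $v(\emptyset)=0$. Its core consists of the vectors $x$ with $x(P)=v(P)$ and $x(T)\ge v(T)$ for all $T$. For a nonnegative game with $v(P)>0$, the \emph{relative cost of stability} (Bachrach et al., 2018) is
\[
\rho(v)=\frac{\min\{x(P): x(T)\ge v(T)\text{ for all }T\subseteq P\}}{v(P)}.
\]
The core is nonempty exactly when $\rho(v)=1$. Rescaling a minimizer gives an efficient allocation under which every coalition $T$ receives at least $v(T)/\rho(v)$.

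A function $\pi$ on $\R^K$ is \emph{submodular} if $\pi(a\vee b)+\pi(a\wedge b)\le\pi(a)+\pi(b)$ for all $a,b$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Equivalently, the increase in $\pi$ from raising one coordinate is nonincreasing in every other coordinate (Topkis, 1978).

We use two facts from convex analysis (Rockafellar, 1970, Sections 28 and 37). A feasible problem of maximizing a concave Lipschitz function on a polytope, subject to further linear constraints, has Lagrange multipliers. A continuous concave--convex function on a product of compact convex sets has a saddle point.

\section{Distribution chains with multiple echelons}

Let $K$ be a finite set of trading points. It contains the suppliers' warehouse $s$ and a point $t$ that represents the consumers. There is a finite set $E$ of \emph{facilities}. Each $e\in E$ is described by the following elements.

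\begin{itemize}
\item Disjoint sets $I_e\subseteq K\setminus\{t\}$ of input points and $O_e\subseteq K\setminus\{s\}$ of output points.
\item A polytope $Z_e\subset\R^K$ of net output vectors, with $0\in Z_e$. Every $z_e\in Z_e$ is nonpositive on $I_e$, nonnegative on $O_e$ and zero elsewhere. Goods are conserved, so $z_e(K)=0$. The \emph{throughput} is $|z_e|=z_e(O_e)$.
\item A concave Lipschitz \emph{gain} $u_e:Z_e\to\R$ with $u_e(0)=0$. It is sales revenue less operating costs.
\end{itemize}

At prices $y\in\R^K$, the profit of the facility is
\[
\pi_e(y)=\max_{z_e\in Z_e}\{u_e(z_e)+y\cdot z_e\}.
\]
By conservation, $\pi_e(y+\theta\one)=\pi_e(y)$ for every $\theta\in\R$.

\begin{definition}
A facility $e$ is \emph{substitutable} if $\pi_e$ is submodular.
\end{definition}

This is the divisible form of full substitutability (Ostrovsky, 2008; Hatfield et al., 2019). Inputs substitute for each other, as do outputs, while inputs and outputs are complements. For a facility that delivers only to $t$, it amounts to gross substitutability together with the law of aggregate demand.

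\begin{example}\label{ex:fac}\upshape
A \emph{link} $k\to l$ has one input point, one output point, a capacity, and a gain that is concave in its throughput. Its profit is a convex function of $y_l-y_k$, and hence submodular. The link is \emph{linear} if its gain is a real multiple of its throughput.

A \emph{contract} draws up to $\bar q$ units at $s$ and delivers them to points $k\in O_e$ at unit costs $d_k$. Its profit is $\bar q\,(\max\{y_s,\max_k(y_k-d_k)\}-y_s)$, which is also submodular.
\end{example}

A \emph{route} is a sequence of facilities in which each one has an output point that is an input point of the next. The chain has \emph{at most $L$ echelons} if no route has more than $L$ terms. In particular, it has no cycles.

Every facility belongs to one firm in a finite set $N$. A firm may own any number of facilities, anywhere in the chain. Let $E_R$ be the set of facilities owned by $R\subseteq N$, and write $z_H=\sum_{e\in H}z_e$ for $H\subseteq E$. A \emph{plan} for $R$ is a choice of $z_e\in Z_e$, $e\in E_R$, with $z_{E_R}(k)=0$ for all $k\ne s,t$. Its gain is $\sum_{e\in E_R}u_e(z_e)$, and its \emph{volume} is $Q=z_{E_R}(t)=-z_{E_R}(s)\geq 0$.

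Finally, there is a finite nonempty set $M$ of suppliers. Supplier $j$ has a unit cost function $c_j$ and a wholesale price function $w_j>c_j$. Both are positive, continuous and nonincreasing on $[0,\infty)$, and both $c_j(q)q$ and $w_j(q)q$ are nondecreasing. Each facility that draws from $s$ is tied to one supplier, so a plan determines the amount $Q_j$ bought from each $j$. We call all these data a \emph{multi-echelon situation}.

\section{Cooperation and the reference price}

A coalition consists of a set $R\subseteq N$ of firms and a set $S\subseteq M$ of suppliers. Following Guardiola et al. (2023), its suppliers produce jointly at unit cost $c_S=\min_{j\in S}c_j$, and the other suppliers charge their wholesale prices. With $Q_S=\sum_{j\in S}Q_j$, the \emph{bill} of a plan is
\[
c_S(Q_S)\,Q_S+\sum_{j\in M\setminus S}w_j(Q_j)\,Q_j,
\]
where the first term is zero if $S=\emptyset$.

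\begin{definition}
The \emph{multi-echelon game} has player set $N\cup M$. The worth $v(R,S)$ is the maximum, over the plans for $R$, of the gain less the bill.
\end{definition}

Enlarging $S$ cannot raise the bill of a plan. Hence $v$ is nonnegative and nondecreasing in both arguments, and in particular
\begin{equation}\label{eq:S}
v(R,S)\le v(R,M).
\end{equation}
Write $V=v(N,M)$, $c=c_M$ and $C(Q)=c(Q)Q$. Then $c$ is nonincreasing and $C$ is nondecreasing. We assume $V>0$, since otherwise the game is zero.

It is tempting to carry out an optimal plan and charge everyone the resulting unit cost. This is the altruistic allocation, which Guardiola et al. (2023, Lemma 4.4 and proof of Theorem 4.5) claim to be in the core. It can fail even without shared capacity.

\begin{example}\label{ex:alt}\upshape
Take one supplier with $c(q)=\max\{3-q/20,\,3/2\}$ and $w(q)=\max\{4-q/20,\,3\}$, and two retailers with separate markets. Retailer 1 may order up to 10 units, and on this range its retail price is $\min\{5,1+4/q\}$. Retailer 2 may order up to 20 units, and on this range its retail price is 5.

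Marginal cost is $3-Q/10$ for $Q\le30$, so the unique optimal orders are $(10,20)$ and $V=69$. The unit cost is then $3/2$, and the retailers receive $(-1,70)$. Retailer 1 is better off alone.
\end{example}

We use a different price. For $p\ge0$, let $v_p(R)$ be the maximum, over the plans for $R$, of the gain less $pQ$. Lagrangian duality gives
\begin{equation}\label{eq:dual}
v_p(R)=\min\Big\{\sum_{e\in E_R}\pi_e(y): y_s=p,\ y_t=0\Big\}.
\end{equation}
A minimizer $y$ for $R=N$ is an \emph{equilibrium price vector at $p$}. In any optimal plan for $v_p(N)$, every $z_e$ attains $\pi_e(y)$.

The function $p\mapsto v_p(N)$ is continuous, and $v_0(N)\ge V\ge v_{c(0)}(N)$. So the following is well defined.

\begin{definition}
The \emph{reference price} $p^*$ is the least $p\ge0$ with $v_p(N)=V$.
\end{definition}

The next lemma removes the discount from the problem. It does not use substitutability.

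\begin{lemma}\label{le:ref}
For every $R\subseteq N$ there is $p\in[0,p^*]$ such that
\[
v(R,M)\le V-\big(v_p(N)-v_p(R)\big).
\]
\end{lemma}

\begin{proof}
Let an optimal plan for $(R,M)$ have gain $G$ and volume $Q$. If $c(Q)\ge p^*$, then $v(R,M)\le v_{p^*}(R)$, and $p=p^*$ works. Suppose that $c(Q)<p^*$.

Consider any plan for $N$, with gain $G'$ and volume $Q'$. The monotonicity of $C$ and $c$ gives $C(Q')\le C(Q)+c(Q)(Q'-Q)^+$. Therefore
\begin{align*}
\min_{0\le p\le c(Q)}\{G'+p(Q-Q')\}&=G'-c(Q)(Q'-Q)^+\\
&\le G'-C(Q')+C(Q)\le V+C(Q).
\end{align*}
The expression in braces is concave in the plan and linear in $p$. By the minimax theorem, some $p\in[0,c(Q)]$ satisfies $v_p(N)+pQ\le V+C(Q)$. Hence
\[
v(R,M)=G-C(Q)\le G-pQ+V-v_p(N)\le v_p(R)+V-v_p(N).
\]
\end{proof}

\section{Allocations for chains with substitutable facilities}

Throughout this section all facilities are substitutable. We begin with two standard consequences of submodularity, which we prove for completeness.

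\begin{lemma}\label{le:level}
Let $z_e$ attain $\pi_e(a)$, let $z'_e$ attain $\pi_e(a')$, and let $W=\{k:a'_k>a_k\}$. Then $z'_e(W)\ge z_e(W)$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $a'_k-a_k\ge\varepsilon$ on $W$, and put
\[
g(b)=\pi_e(b+\varepsilon\one_W)-\pi_e(b)=\pi_e(b-\varepsilon\one_{K\setminus W})-\pi_e(b).
\]
By submodularity, the first expression does not decrease when prices outside $W$ fall, and the second does not decrease when prices in $W$ rise. Thus $g(a)\le g(a'-\varepsilon\one_W)$. The optimality of $z_e$ and $z'_e$ gives $\varepsilon z_e(W)\le g(a)$ and $g(a'-\varepsilon\one_W)\le\varepsilon z'_e(W)$.
\end{proof}

\begin{lemma}\label{le:prices}
Let $y$ be an equilibrium price vector at $p^*$, and let $p=p^*-\tau$ with $0\le\tau\le p^*$. There is an equilibrium price vector $y'$ at $p$ with $y-\tau\one\le y'\le y$.
\end{lemma}

\begin{proof}
Put $\Pi=\sum_{e\in E}\pi_e$, and take any equilibrium price vector $b$ at $p$. The vector $b\vee y$ is feasible in (\ref{eq:dual}) at $p^*$, so $\Pi(b\vee y)\ge\Pi(y)$. Submodularity gives $\Pi(b\wedge y)\le\Pi(b)$. We may therefore replace $b$ by $b\wedge y$ and assume that $b\le y$.

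Next, $(b\wedge(y-\tau\one))+\tau\one$ is feasible at $p^*$, so $\Pi(b\wedge(y-\tau\one))\ge\Pi(y-\tau\one)$. Hence $y'=b\vee(y-\tau\one)$ satisfies $\Pi(y')\le\Pi(b)$. It is feasible at $p$ and obeys the stated bounds.
\end{proof}

Fix an equilibrium price vector $y$ at $p^*$. For $H\subseteq E$ define
\begin{align*}
D(H)&=\max\Big\{\sum_{e\in H}\big(u_e(z_e)+y\cdot z_e\big): z_e\in Z_e,\ z_H(k)\le0\text{ for }k\ne t\Big\},\\
U(H)&=\max\Big\{\sum_{e\in H}\big(u_e(z_e)+y\cdot z_e\big): z_e\in Z_e,\ z_H(k)\ge0\text{ for }k\ne s\Big\}.
\end{align*}
In the first problem, $H$ may buy anywhere at prices $y$ but must carry its purchases to the consumers. In the second, $H$ may sell anywhere but must buy at the warehouse. The following lemma is the main step. It covers the loss caused by the withdrawal of any set of facilities.

\begin{lemma}\label{le:removal}
Suppose that no route within $H$ has more than $l$ terms. Then there is $x\in\R^H_+$ such that
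\[
x(H)\le l\,D(H)\quad\text{and}\quad D(H\setminus T)\ge D(H)-x(T)\ \text{ for all }T\subseteq H.
\]
The same holds with $U$ in place of $D$.
\end{lemma}

\begin{proof}
It suffices to treat $D$. The other case follows by changing the signs of all net outputs and prices, which exchanges inputs with outputs and $s$ with $t$, and preserves submodularity.

\emph{Step 1: total throughput.} Let $\ell(e)$ be the greatest length of a route within $H$ that ends at $e$. Let $h_k$ be the largest $\ell(e)$ over those $e\in H$ with $k\in O_e$, or 0 if there are none. Then $h_k\ge\ell(e)$ on $O_e$ and $h_k\le\ell(e)-1$ on $I_e$, so $h\cdot z_e\ge|z_e|$. Since $0\le h_k\le l$, every feasible solution of $D(H)$ satisfies
\begin{equation}\label{eq:through}
\sum_{e\in H}|z_e|\le h\cdot z_H\le l\,z_H(t).
\end{equation}

\emph{Step 2: the payments.} For $\sigma\ge0$, let $D(H,\sigma)$ be the value of the problem when a tax $\sigma z_H(t)$ is subtracted from the objective. Let $(z_e(\sigma))_{e\in H}$ be its optimal solution of least Euclidean norm. This is a Borel function of $\sigma$, being the pointwise limit of the continuous maximizers obtained by subtracting $\varepsilon\|z\|^2$ from the objective. Write $Q(H,\sigma)$ for its net output at $t$.

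The function $D(H,\cdot)$ is convex, and $-Q(H,\sigma)$ is a subgradient at $\sigma$. By (\ref{eq:through}) and the Lipschitz property, $D(H,\sigma)=0$ for large $\sigma$. Hence $Q(H,\cdot)$ is nonincreasing and
\begin{equation}\label{eq:int}
D(H)=\int_0^\infty Q(H,\sigma)\,d\sigma .
\end{equation}
The same is true for every subset of $H$. Define
\[
x_e=\int_0^\infty|z_e(\sigma)|\,d\sigma .
\]
By (\ref{eq:through}) and (\ref{eq:int}), $x(H)\le l\,D(H)$.

\emph{Step 3: the effect of a withdrawal.} Fix $T\subseteq H$ and $0\le\sigma'<\sigma$. Let $z$ and $z'$ be the chosen solutions for $(H,\sigma)$ and $(H\setminus T,\sigma')$. Let $\lambda_k,\lambda'_k\ge0$, $k\ne t$, be multipliers for their constraints, and put $\lambda_t=\sigma$ and $\lambda'_t=\sigma'$. Then each $z_e$ attains $\pi_e(y-\lambda)$ and each $z'_e$ attains $\pi_e(y-\lambda')$.

The set $W=\{k:\lambda_k>\lambda'_k\}$ contains $t$. At its other points $\lambda_k>0$, so $z_H(k)=0$ by complementary slackness. Thus $z_H(W)=Q(H,\sigma)$. Feasibility of $z'$ and Lemma \ref{le:level} now give
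\begin{align*}
Q(H\setminus T,\sigma')&\ge z'_{H\setminus T}(W)\ge z_{H\setminus T}(W)=z_H(W)-z_T(W)\\
&\ge Q(H,\sigma)-\sum_{e\in T}|z_e(\sigma)|.
\end{align*}
The monotone function $Q(H\setminus T,\cdot)$ has only countably many discontinuities. So the inequality between the outer terms holds with $\sigma'=\sigma$ for almost every $\sigma$. Integrating it and using (\ref{eq:int}) yields $D(H\setminus T)\ge D(H)-x(T)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Consider a multi-echelon situation with substitutable facilities and at most $L$ echelons.
\begin{description}
\item[(i)] Its game satisfies $\rho(v)\le\lceil L/2\rceil$.
\item[(ii)] If $L\le2$, let $y$ be any equilibrium price vector at the reference price. The allocation that gives $\sum_{e\in E_{\{i\}}}\pi_e(y)$ to each firm $i$, and nothing to the suppliers, belongs to the core.
\end{description}
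\end{theorem}

\begin{proof}
Let $z$ be an optimal plan for $v_{p^*}(N)$, so that each $z_e$ attains $\pi_e(y)$ and $\sum_e\pi_e(y)=V$. Fix $R\subseteq N$. Take $p=p^*-\tau$ from Lemma \ref{le:ref}, and then $y'$ from Lemma \ref{le:prices}. By (\ref{eq:dual}), $v_p(N)-v_p(R)\ge\sum_{e\notin E_R}\pi_e(y')$. Together with (\ref{eq:S}), this gives
\begin{equation}\label{eq:key}
v(R,S)\le V-\sum_{e\notin E_R}\pi_e(y')\qquad\text{for all }S\subseteq M.
\end{equation}

The vector $\delta=y-y'$ satisfies $0\le\delta\le\tau\one$, $\delta_s=\tau$ and $\delta_t=0$. If $\hat z$ is feasible for $D(H)$, then $(y'-y)\cdot\hat z_H=-\delta\cdot\hat z_H\ge0$. If it is feasible for $U(H)$, conservation gives $(y'-y)\cdot\hat z_H=(\tau\one-\delta)\cdot\hat z_H\ge0$. Therefore
\begin{equation}\label{eq:DU}
\sum_{e\in H}\pi_e(y')\ge\max\{D(H),U(H)\}\qquad\text{for all }H\subseteq E.
\end{equation}

(i) Let $\ell(e)$ be the greatest length of a route that ends at $e$. Put $r=\lceil L/2\rceil$, $E^1=\{e:\ell(e)\le r\}$ and $E^2=E\setminus E^1$. Since $\ell$ increases strictly along routes, no route within $E^1$ or within $E^2$ has more than $r$ terms. For the same reason, no point is both an input of $E^1$ and an output of $E^2$.

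At a point $k\ne s,t$, the numbers $z_{E^1}(k)$ and $z_{E^2}(k)$ add up to zero. By the last observation, the first is nonnegative or the second is nonpositive, and so both statements hold. Also $z_{E^1}(t)\ge0$ and $z_{E^2}(s)\le0$. Thus the restrictions of $z$ are feasible for $U(E^1)$ and $D(E^2)$. They are optimal because each $z_e$ attains $\pi_e(y)$. Hence
\[
U(E^1)+D(E^2)=V.
\]

Apply Lemma \ref{le:removal} to $U(E^1)$ and to $D(E^2)$. This gives payments $x\in\R_+^E$, which do not depend on $R$, with $x(E)\le rV$. By (\ref{eq:DU}),
\[
\sum_{e\notin E_R}\pi_e(y')\ge U(E^1\setminus E_R)+D(E^2\setminus E_R)\ge V-x(E_R).
\]
So (\ref{eq:key}) yields $v(R,S)\le x(E_R)$. Giving each firm the payments of its facilities proves (i).

(ii) If $\ell(e)=1$, no facility delivers to an input point of $e$. Hence $z_e$ draws only from $s$, and it is feasible for $U(\{e\})$. If $\ell(e)=2$, no facility draws from an output point of $e$. Hence $z_e$ delivers only to $t$, and it is feasible for $D(\{e\})$. In both cases (\ref{eq:DU}) gives $\pi_e(y')\ge\pi_e(y)$. By (\ref{eq:key}), $v(R,S)\le\sum_{e\in E_R}\pi_e(y)$, and the allocation is efficient.
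\end{proof}

The supplier compensation of Guardiola et al. (2023, Section 5) can be applied to the core allocation $x$ of part (ii). Let
\[
\beta=\min_{\emptyset\ne R\subseteq N,\ j\in M}\frac{x(R)-v(R,M\setminus\{j\})}{|R|}\ \ge 0 .
\]
Take $\beta$ from each firm and divide the proceeds among the suppliers in any nonnegative shares. A coalition that lacks some supplier cannot block, by the choice of $\beta$. A coalition with all the suppliers receives at least as much as before. So the new allocation is also in the core.

\section{The limits of stability}

We first show that the factor $\lceil L/2\rceil$ cannot be improved, even for the simplest facilities and discounts.

\begin{theorem}\label{th:sharp}
For every $L\ge1$ and $\varepsilon>0$ there is a situation with at most $L$ echelons and $\rho(v)>\lceil L/2\rceil-\varepsilon$. It can be chosen with one supplier, a concave piecewise linear total cost, and only linear links as facilities.
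\end{theorem}

\begin{proof}
Let $r=\lceil L/2\rceil$. The case $r=1$ is trivial, so assume $r\ge2$ and fix an integer $n\ge2$. The points are $a_1,\dots,a_r,b_1,\dots,b_r$, with $s=a_r$ and $t=b_r$. There are $n^{j-1}$ firms of level $j$, for $j=1,\dots,r$.
\begin{itemize}
\item The firm of level 1 owns a link $a_1\to b_1$ with capacity 2 and unit cost 2.
\item A firm of level $j\ge2$ owns four links of capacity 1. The two \emph{main links} $a_j\to a_{j-1}$ and $b_{j-1}\to b_j$ have no cost. The two \emph{bypasses} $a_{j-1}\to b_j$ and $a_j\to b_{j-1}$ have unit cost $2^j$.
\end{itemize}
In addition, every unit delivered to $t$ earns $B=2^{r+1}+1$. The longest route has $2r-1\le L$ links. Put $Q_j=2n^{j-1}$ and $F_j=2^jQ_j-1$. The supplier has total cost
\[
C(Q)=\min\Big\{BQ,\ \min_{1\le j\le r}\big(F_j+(B-2^{j+1})Q\big)\Big\}
\]
and wholesale price $w=c+\eta$, where $\eta>0$. The function $C$ is concave and increasing, and $c(Q)=B$ near zero, so the assumptions of Section 3 hold.

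A path from $s$ to $t$ crosses from the $a$-points to the $b$-points exactly once. Say that it has type $j$ if it crosses on a link of level $j$. It then gains $B-2^j$ per unit and uses two main links of every higher level. If $j\ge2$, it also uses one main link of level $j$. Decompose a plan into paths, and let $f_j$ be the flow of type $j$. The capacities at level $j$ imply
\[
f_j+2\sum_{i<j}f_i\le Q_j .
\]
Consequently, if the plan has volume $Q$, then for every $j$
\begin{align*}
\sum_i(B-2^i)f_i-(B-2^{j+1})Q&=\sum_i(2^{j+1}-2^i)f_i\\
&\le2^j\Big(f_j+2\sum_{i<j}f_i\Big)\le F_j+1 .
\end{align*}
The gain is also at most $BQ$. Hence $V\le1$.

Now take all firms of level $j$, together with any $Q_j$ firms from each higher level. They can send $Q_j$ units along paths of type $j$. With the supplier they earn at least $2^jQ_j-F_j=1$, so $V=1$. Without the supplier they earn at least $1-\eta Q_r$.

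Let $x$ give every coalition at least its worth. Then $x\ge0$. Let $X_j$ be the total payoff at level $j$. Choosing the $Q_j$ lowest paid firms at each higher level gives
\[
X_j+\sum_{l>j}2n^{j-l}X_l\ge1-\eta Q_r .
\]
Sum over $j$. Each $X_l$ then has coefficient at most $1+2/(n-1)$, so
\[
\rho(v)\ge r\,(1-\eta Q_r)\,\frac{n-1}{n+1}.
\]
It remains to take $n$ large and then $\eta$ small.
\end{proof}

\begin{example}\upshape
For $r=2$ and $n=3$ there are three echelons and four firms, and $C(Q)=\min\{9Q,\,3+5Q,\,23+Q\}$. The grand coalition earns 1. For small $\eta$, the three firms of level 2 earn almost 1 by themselves. So does the firm of level 1 with any two of them. Meeting these claims takes almost $4/3$, so the core is empty.
\end{example}

We turn to substitutability. A \emph{retail facility} is a facility $e$ with $O_e=\{t\}$ and $s\notin I_e$. Like every facility, it has a concave gain, so it never makes the core empty when costs are linear.

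\begin{theorem}\label{th:max}
Let $e$ be a retail facility that is not substitutable. There is a two-echelon situation that contains $e$ and has an empty core. It can be chosen with three firms, one supplier whose total cost is concave with two linear pieces, and linear links as all its other facilities.
\end{theorem}

\begin{proof}
Write $I_e=\{1,\dots,d\}$. For $a\in\R^d$, let $\varphi(a)$ be the maximum over the feasible input bundles $q$ of the gain of $e$ less $a\cdot q$. Call the maximizers \emph{demands}. Then $\pi_e(y)=\varphi(y_1-y_t,\dots,y_d-y_t)$. The function $\varphi$ is convex and Lipschitz. At almost every point it is differentiable, and the unique demand there is $-\nabla\varphi$.

\emph{Step 1: two states.} Submodularity of $\pi_e$ fails for some pair of coordinates. One of them is an input point, say 1. The other is $t$ or an input point $l\ne1$. So for some $\tau>0$, either $\varphi(\cdot-\tau\one)-\varphi$ or $\varphi(\cdot+\tau\one_{\{l\}})-\varphi$ fails to be nonincreasing in coordinate 1. Its partial derivative is then positive on a set of positive measure. We obtain prices $a,a'$ with unique demands $q,q'$ such that one of the following holds:
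\[
\text{(A)}\ \ a'=a-\tau\one\text{ and }q'_1<q_1;\qquad
\text{(B)}\ \ a'=a-\tau\one_{\{l\}}\text{ and }q'_1>q_1 .
\]
Choose $\theta,\gamma>0$ so that the interval $[\theta-\gamma,\theta+\gamma]$ lies strictly between $q_1$ and $q'_1$. Move $a'_1$ by $\eta>0$, downward in case (A) and upward in case (B), and replace $q'$ by a demand at the new prices. Demand is upper semicontinuous, so for small $\eta$ the interval still lies strictly between $q_1$ and $q'_1$.

Put $p'=1$ and $p=1+\tau$, and consider the states $(p,a,q)$ and $(p',a',q')$. Call the one with the larger demand at point 1 \emph{tight} and write it as $(\bar p,\bar a,\bar q)$. Call the other \emph{slack} and write it as $(\underline p,\underline a,\underline q)$. In both cases
\begin{equation}\label{eq:states}
\bar a_1>\underline a_1,\qquad \bar a_1-\bar p>\underline a_1-\underline p,\qquad \bar a_1-(\underline a_1-\underline p)-p=\eta .
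\end{equation}

\emph{Step 2: the chain.} Let $\kappa$ exceed every coordinate of every feasible bundle. Firm $i_0$ owns $e$ and the following links:
\begin{itemize}
\item for each input point $k\ne1$, a link $s\to k$ with capacity $\kappa$ and unit cost $a_k-p$;
\item for each $k\ne1$ with $a'_k=a_k$, an outlet $k\to t$ with capacity $\kappa$ and unit gain $a_k$;
\item a \emph{cheap} link $s\to1$ with capacity $\theta$ and unit cost $\underline a_1-\underline p$;
\item a \emph{dear} link $s\to1$ with capacity $\kappa$ and unit cost $\bar a_1-\bar p$.
\end{itemize}
Firm $i_1$ owns a second cheap link, of capacity $\gamma$. Firm $i_2$ owns a link $1\to t$ with capacity $\gamma$ and unit gain $\bar a_1$.

In each state we exhibit a plan in which $e$ takes its demand and every link maximizes its profit at the prices of that state, with $y_t=0$. By (\ref{eq:dual}), such a plan is optimal at the corresponding linear price.

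At a point $k\ne1$, the supply link has zero margin and meets the demand of $e$, except in state $p'$ when $a'_k=a_k$. In that case it runs at capacity, and the outlet absorbs the excess at zero margin.

At point 1 we use (\ref{eq:states}). In the tight state both cheap links run at capacity, the dear link supplies $\bar q_1-\theta-\gamma$ at zero margin, and $i_2$ stays idle at zero margin. In the slack state $i_2$ runs at capacity and the dear link is idle. The cheap links have zero margin. The one owned by $i_0$ supplies $\underline q_1+\gamma<\theta$, and $i_1$ stays idle.

\emph{Step 3: the discount.} Both plans have positive volume, so $F=v_{p'}(N)-v_p(N)>0$. Let $C(Q)=\min\{pQ,\,F+p'Q\}$ and $w=c+\eta/2$. Then
\[
V=\max\{v_p(N),\,v_{p'}(N)-F\},
\]
and both plans attain this value. One leaves $i_1$ idle and the other leaves $i_2$ idle, so a core allocation gives at most zero to each of these firms. By the last relation in (\ref{eq:states}), the two of them earn at least $\gamma\eta/2>0$ on their own. Hence the core is empty.
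\end{proof}

\section{Market entry}\label{sec:entry}

We return to the model of Guardiola et al. (2023). Retailer $i$ may order up to $\bar q_{ij}$ units from supplier $j$. Its market has a continuous nonincreasing price $P_i$, which is positive at zero and vanishes at some positive quantity. Write $r_i(q)=P_i(q)q$ and $\bar q_i=\sum_j\bar q_{ij}$.

Suppose first that entry needs consent. The orders of retailer $i$ may be sold in the market of any partner $l$ in its coalition, at a unit cost $d_{il}\ge0$, with $d_{ii}=0$. Some pairs $(i,l)$ may be excluded. A coalition chooses its shipments to maximize its profit, even if this leaves some of its markets short. We call the resulting game the \emph{entry game}.

\begin{proposition}\label{pr:entry}
If every $r_i$ is concave, the entry game has a nonempty core. There are prices $(y_l)_{l\in N}$ such that a core allocation is given by
\[
x_i=\bar q_i\max_l\,(y_l-d_{il}-p^*)^++\max_{q\ge0}\{r_i(q)-y_iq\}
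\]
for the retailers and zero for the suppliers. Here $l$ ranges over the markets allowed for $i$, and $q$ ranges up to a fixed maximizer of $r_i$.
\end{proposition}

\begin{proof}
Create one point for each market. Give retailer $i$ one contract for each supplier, as in Example \ref{ex:fac}, and a link from its market point to $t$ with gain $r_i$. Bills are nondecreasing, so selling beyond a maximizer of $r_i$ is never useful. We take that quantity as the capacity of the link, and then $r_i$ is Lipschitz on the relevant interval. The chain has two echelons and substitutable facilities, so Theorem \ref{th:main}(ii) applies.
\end{proof}

Suppose next that entry needs no consent. Every retailer may sell in every market, at the finite costs $d_{il}$, and the price in a market depends on the total sales there. The worth $v^\alpha(R,S)$ is the largest profit that the coalition can guarantee, whatever the other retailers ship within their contracts. The core of $v^\alpha$ is the $\alpha$-core (Aumann, 1961).

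\begin{proposition}
Assume that every $\bar q_i$ is positive, and that every $r_l$ is concave and Lipschitz on $[0,\bar q(N)]$. If all markets are open to all retailers, the $\alpha$-core is nonempty.
\end{proposition}

\begin{proof}
Put $\omega_i=\bar q_i/\bar q(N)$. Form a two-echelon chain with the same contracts. In it, retailer $i$ owns a link from each market point $l$ to $t$, with capacity $\bar q_i$ and gain $\omega_ir_l(q/\omega_i)$. Let $v$ be its game. By concavity, the best revenue that $R\neq\emptyset$ can obtain from $Y_l$ units at point $l$ is $\omega(R)\,r_l(Y_l/\omega(R))$. In particular, $v(N,M)=v^\alpha(N,M)$.

In the open markets, suppose that $R$ sells $Y_l$ in each market $l$. The outsiders have enough capacity to sell $Y_l(1-\omega(R))/\omega(R)$ in each market. This holds the revenue of $R$ to exactly $\sum_l\omega(R)\,r_l(Y_l/\omega(R))$. Hence $v^\alpha\le v$, and the allocation of Theorem \ref{th:main}(ii) is in the $\alpha$-core.
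\end{proof}

Guardiola et al. (2023) do not assume concave revenues. Without that assumption, entry can destroy the core.

\begin{example}\upshape
Take one supplier with a constant unit cost and a wholesale price slightly above it. Shipping is free. Retailers 1, 2 and 3 hold contracts for one unit each. Only retailers 1 and 4 have markets. For $q\le3$ their prices, net of the unit cost, are $\min\{4,\max\{4/q,2\}\}$ and $\min\{2,2/q\}$.

Then $V=v(\{1,2,3\},M)=6$, so retailer 4 gets nothing in the core. Without the supplier, $\{1\}$ earns almost 4, while $\{2,4\}$ and $\{3,4\}$ each earn almost 2. These claims exceed 6, so the core is empty.
\end{example}

The instability is nevertheless bounded.

\begin{proposition}\label{pr:nonconcave}
Without any concavity assumption, the entry game satisfies $\rho(v)\le2$. If each retailer may sell only in its own market, the core is nonempty.
\end{proposition}

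\begin{proof}
The definitions of $v_p$ and $p^*$ do not need concavity. Take an optimal plan for $v_{p^*}(N)$, with sales $Y_l$ in market $l$. A shipment from $i$ to $l$ has unit margin $P_l(Y_l)-d_{il}-p^*$. This is nonnegative, since otherwise cancelling the shipment would improve the plan. Let $x_i$ be the total margin of all shipments in which $i$ is the sender or the owner of the market, counting each shipment once. Then $x(N)\le2V$, and $x(N)=V$ if all shipments go to the sender's own market.

Fix $R$, and take an optimal plan for $(R,M)$ with volume $Q$. Add to it all the shipments of the first plan that run between retailers outside $R$. Retail prices are nonincreasing, so at the purchase price $p^*$ the added shipments earn at least $V-x(R)$.

If $c(Q)\le p^*$, the combined plan has unit cost at most $c(Q)$, so it earns at least $v(R,M)+V-x(R)$. If $c(Q)>p^*$, it earns at least that much at the linear price $p^*$. In either case this amount cannot exceed $V$. Hence $v(R,S)\le v(R,M)\le x(R)$.
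\end{proof}

The second statement is the balancedness theorem of Guardiola et al. (2023). In that case the proof reduces to the argument of Mas-Colell (1980) and Moulin (1987). In Example \ref{ex:alt} it gives $p^*=12/7$ and the retailer payoffs $(23/7,\,460/7)$.

\section{Linear production games with a quantity discount}\label{sec:lp}

The proof of Lemma \ref{le:ref} uses only that the plans form a compact convex set, that the gain is concave and that the volume is linear. It therefore applies beyond networks.

Let $A$ be a nonnegative matrix with no zero column. Its rows are resources and its columns are activities. Let $g$ be the vector of unit gains of the activities, and let $h\ge0$ list their use of a purchased input. Player $i$ owns a resource vector $b_i\ge0$. For a unit cost $c$ as in Section 3, and with $b_R=\sum_{i\in R}b_i$, define
\begin{align*}
v(R)&=\max\{g\cdot z-C(h\cdot z):Az\le b_R,\ z\ge0\},\\
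\Phi(b,p)&=\max\{(g-ph)\cdot z:Az\le b,\ z\ge0\}.
\end{align*}

\begin{theorem}\label{th:lp}
For a fixed technology $(A,g,h)$ the following are equivalent.
\begin{description}
\item[(i)] The core of $v$ is nonempty for every finite set of players, all endowments and every unit cost $c$.
\item[(ii)] Whenever $0<p'<p$, the function $\Phi(b,p')-\Phi(b,p)$ is nondecreasing in $b$.
\end{description}
\end{theorem}

The difference in (ii) is the integral of the demand for the input between the two prices. So (ii) says that more resources never lower that demand.

\medskip
\begin{proof}
Assume (ii), which extends to $p'=0$ by continuity. By Lemma \ref{le:ref}, for each $R$ there is $p\le p^*$ with
\begin{align*}
v(R)&\le v(N)-\Phi(b_N,p)+\Phi(b_R,p)\\
&\le v(N)-\Phi(b_N,p^*)+\Phi(b_R,p^*)=\Phi(b_R,p^*).
\end{align*}
Let $y$ be an optimal dual solution for $\Phi(b_N,p^*)$. Weak duality shows that Owen's allocation $x_i=y\cdot b_i$ is in the core of $v$.

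Conversely, suppose that (ii) fails for $p'<p$. The functions $\Phi(\cdot,p)$ and $\Phi(\cdot,p')$ are continuous, positively homogeneous and piecewise linear. So there is $b>0$ near which both are linear, with gradients $y$ and $y'$, and $y'_k<y_k$ for some resource $k$. Their difference is nonnegative and not constant near $b$, so $F=\Phi(b,p')-\Phi(b,p)>0$.

Let $C(Q)=\min\{pQ,\,F+p'Q\}$. Divide each resource $l$ equally among $n$ players who own nothing else, so that $b_N=b$. Then $v(N)=y\cdot b$. For large $n$, an owner $i$ of resource $l$ has marginal contribution
\[
v(N)-v(N\setminus\{i\})=\min\{y_l,y'_l\}\,b_l/n .
\]
These contributions add up to less than $y\cdot b$. No player receives more than its marginal contribution in the core, so the core is empty.
\end{proof}

\section{Concluding remarks}

With linear purchase costs, the length of a distribution chain is irrelevant to its stability. Under a quantity discount it determines the worst case. For concave substitutable facilities, two echelons are always stable, and each further pair of echelons raises the worst relative cost of stability by exactly one. The reason is that a lower purchase price never hurts a facility at either end of the chain, while it can make one in the middle redundant.

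Three questions remain open here. We do not know whether the factor 2 in Proposition \ref{pr:nonconcave} is best possible. Our suppliers share their technologies, and we have not determined the exact bound for shared capacity with several independent discounts. Finally, our demands are deterministic, and it would be useful to know how much of Theorem \ref{th:main} survives when stock is placed in several echelons before demand is known.

\end{document}
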